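\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{alg}{Algorithm}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}
\title{\textbf{A short convergence proof for reflected forward-backward splitting}}
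\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Zheng, Fu, Dong and Li for
reflected forward-backward splitting of a finite sum of maximally monotone,
cocoercive, and monotone Lipschitz operators. One sweep through the resolvents
defines a Lipschitz map, and this map is monotone up to an error that vanishes
at consensus. This single inequality gives Fej\'er monotonicity and, by Minty's
trick, identifies the weak limits of both sequences of the algorithm at once.
No auxiliary maximally monotone operator, sum theorem or demiclosedness
principle is needed.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. This paper concerns the problem of finding
$x\in\HH$ with
\begin{equation}\label{ABC}
0\in\sum_{i=1}^nA_i(x)+\sum_{j=1}^mB_j(x)+\sum_{j=1}^lC_j(x),
\end{equation}
where each $A_i:\HH\rightrightarrows\HH$ is maximally monotone, each
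$B_j:\HH\to\HH$ is cocoercive, and each $C_j:\HH\to\HH$ is monotone and
Lipschitz continuous. In a convex-concave saddle-point problem, for example,
the three groups come from the nonsmooth terms, the smooth terms in one
variable, and the coupling terms. Variational inequalities over an intersection
of convex sets lead to \eqref{ABC} with normal cones as the $A_i$.

For $m=l=0$, the Douglas--Rachford method \cite{LM} treats $n=2$, Ryu's method
\cite{Ryu} treats $n=3$, and the method of Malitsky and Tam \cite{MT} treats
every $n\ge2$. For $l=0$, \AA kerman et al.\ \cite{ACGN} described the averaged
frugal methods with minimal lifting in terms of coefficient matrices. For
$m=0$, reflected terms were used by Arag\'on-Artacho et al.\ \cite{ring} and
placed in a matrix framework by Dao, Tam and Truong \cite{DTT1}; see
\cite{DPTT} for a primal-dual version. Zheng, Fu, Dong and Li \cite{ZFDL}
allowed all three groups together. Their main result,
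\cite[Theorem 4.1]{ZFDL}, is the theorem proved here. It was recently obtained
again, with additional parameters, in \cite[Theorem 3.8]{DTT2}.

The delicate part of this theorem is the passage to weak limits. The known
estimates show only that the fixed-point operator is quasi-nonexpansive, which
does not force weak cluster points to be fixed points. Moreover, resolvents
need not be weakly continuous, so the limit of their outputs must also be
identified. Even for the Douglas--Rachford method this second point was settled
only in 2011, by Svaiter \cite{Sva}; see also \cite{Bau}. In \cite{ZFDL}, the
iteration is rewritten as a perturbed inclusion for an auxiliary block operator,
made of $n-1$ inverse operators, one further block and a skew matrix. One then
needs the maximal monotonicity of this operator, the decay of the
perturbations, the weak-strong closedness of its graph, and a translation of the
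limit back into a fixed point. The proof in \cite{DTT2} refers for this part to
\cite[Lemma 3.8]{DTT1} and its proof, which also rests on the weak-strong
closedness of a maximally monotone graph.

We show that this construction can be dropped. The paper contributes the
following.
\begin{itemize}
\item[(a)] We regard one sweep of the algorithm as a Lipschitz map $S$ on all of
$\HH^n$, although the algorithm evaluates it only on a subspace. We prove one
inequality for $S$ between two \emph{arbitrary} points. It takes just one
triangle inequality more than the known estimate at a fixed point.
\item[(b)] We derive the whole theorem by using this inequality twice. Against a
fixed point it gives Fej\'er monotonicity. Against a free test point it
identifies both weak limits, by the classical trick of Minty and Browder
\cite{Minty,Browder}. Maximal monotonicity is used only to know that the
resolvents of the $A_i$ are defined everywhere.
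\item[(c)] The argument is independent of the signs of the coefficients.
Negative entries are allowed in the statement of \cite[Theorem 4.1]{ZFDL}, but
they can make the auxiliary operator in its proof nonmonotone.
\end{itemize}

Section \ref{S2} fixes notation and recalls elementary facts. Section \ref{S3}
states the algorithm, introduces $S$, and relates our argument to earlier ones.
Section \ref{S4} proves the theorem.

\section{Preliminaries}\label{S2}

Weak convergence is written $\rightharpoonup$, and
$e_p=(1,\dots,1)^\top\in\RR^p$. A matrix $W\in\RR^{p\times q}$ acts from $\HH^q$
to $\HH^p$ by $(W\bx)_i=\sum_jW_{ij}x_j$, with adjoint $W^\top$. If
$W\succeq0$, then $W=X^\top X$ for some $X$, so
$\|\bx\|_W^2:=\langle\bx,W\bx\rangle\ge0$.

An operator $A$ is monotone if $\langle x-y,a-b\rangle\ge0$ whenever $a\in A(x)$
and $b\in A(y)$, and maximally monotone if it also has no proper monotone
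extension. In that case, for each $d>0$, the resolvent $J_{dA}=(\Id+dA)^{-1}$ is
single-valued, defined on all of $\HH$, and $1$-Lipschitz
\cite[Corollary 23.11]{BC}. A map $B$ is $\sigma$-cocoercive if
$\langle x-y,B(x)-B(y)\rangle\ge\sigma\|B(x)-B(y)\|^2$ for all $x,y$. We use
freely that bounded sequences in a Hilbert space have weakly convergent
subsequences.

\begin{fact}[Opial \cite{Opial}]\label{opial}
Let $\{z^k\}$ be a bounded sequence in a Hilbert space. If $\|z^k-p\|$ converges
for each weak sequential cluster point $p$, then $\{z^k\}$ converges weakly.
\end{fact}
\begin{proof}
For two cluster points $p,q$, expanding $\|z^k-q\|^2-\|z^k-p\|^2$ shows that
$\langle z^k,p-q\rangle$ converges. So
$\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$.
\end{proof}

\begin{fact}\label{lin}
Let $M$ be a real matrix with $n$ rows and $\ker M^\top=\RR e_n$, and let
$\bx,\bw\in\HH^n$.
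\begin{itemize}
\item[(a)] $M^\top\bx=0$ if and only if $x_1=\dots=x_n$.
\item[(b)] $\bw=M\bz$ for some $\bz$ if and only if $\sum_iw_i=0$.
\item[(c)] Every matrix $W$ with $We_n=0$ has the form $W=XM^\top$.
\end{itemize}
\end{fact}
\begin{proof}
The columns of $M$ span $e_n^\perp$, so
$I-\frac1ne_ne_n^\top=MY=Y^\top M^\top$ for some matrix $Y$. Applying this
identity to $\bx$ and $\bw$, and using $M^\top e_n=0$, gives (a) and (b).
Multiplying it by $W$ on the left gives (c).
\end{proof}

\begin{dfn}[\cite{ACGN,ZFDL}]
The matrices $H,G^\top\in\RR^{n\times m}$ are \emph{causal} if there are integers
$0=E_1\le\dots\le E_n=m$ such that
\[
H_{ij}\ne0\Rightarrow j\le E_i,\qquad G_{ji}\ne0\Rightarrow j>E_i.
\]
The matrices $P,Q,R^\top\in\RR^{n\times l}$ are \emph{relatively causal} if there
are integers $0=E'_1\le\dots\le E'_n=l$ and $0=F_1\le\dots\le F_n=l$, with
$F_i\le E'_{i-1}$ for $i\ge2$, such that
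\[
Q_{ij}\ne0\Rightarrow j\le F_i,\qquad
P_{ij}\ne0\Rightarrow F_i<j\le E'_i,\qquad
R_{ji}\ne0\Rightarrow j>E'_i.
\]
\end{dfn}

We need only the following consequence of these conditions:
\begin{equation}\label{tri}
H_{ij}G_{jh}=0,\quad (P-Q)_{ij}R_{jh}=0,\quad Q_{ij}P_{hj}=0
\qquad\text{whenever }h\ge i.
\end{equation}
Indeed, a nonzero product forces $E_h<j\le E_i$, $E'_h<j\le E'_i$ or
$F_h<j\le F_i$, respectively, and hence $h<i$.

\section{Reflected forward-backward splitting algorithm}\label{S3}

From now on, as in \cite{ZFDL}, problem \eqref{ABC} is assumed to have a
solution. Let $B_j$ be $\sigma_j$-cocoercive and $C_j$ be $L_j$-Lipschitz, with
$\sigma_j,L_j>0$, and put $\Sigma=\diag(\sigma_1,\dots,\sigma_m)$ and
$L=\diag(L_1,\dots,L_l)$. If $m=0$ or $l=0$, the corresponding terms are
omitted. We take $n\ge2$, since for $n=1$ the stepsize below is undefined.

\subsection{Algorithm}

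The assumption and the algorithm are those of \cite[Section 3.1]{ZFDL}.

\begin{asm}\label{asm}
Let $M\in\RR^{n\times(n-1)}$, $H,G^\top\in\RR^{n\times m}$,
$P,Q,R^\top\in\RR^{n\times l}$ and $K\in\RR^{n\times n}$ be such that:
\begin{itemize}
\item[(a)] $\ker M^\top\subseteq\RR e_n$;
\item[(b)] $H^\top e_n=Ge_n=e_m$ and $P^\top e_n=Q^\top e_n=Re_n=e_l$, the pair
$H,G^\top$ is causal, and the triple $P,Q,R^\top$ is relatively causal;
\item[(c)] $K=K^\top$, $e_n^\top Ke_n=0$, and
\begin{align*}
K\succeq{}&MM^\top+\tfrac12(H-G^\top)\Sigma^{-1}(H^\top-G)\\
&+(P-Q)L(P-Q)^\top+(P-R^\top)L(P^\top-R).
\end{align*}
\end{itemize}
\end{asm}

Counting dimensions in (a) gives $\ker M^\top=\RR e_n$, so Fact \ref{lin}
applies. This kernel contains no coordinate vector, so
$K_{ii}\ge(MM^\top)_{ii}>0$. Set $d_i=2/K_{ii}$ and
\begin{align*}
\psi_i(x_1,\dots,x_{i-1})={}&\sum_{h<i}K_{ih}x_h
+\sum_{j=1}^mH_{ij}B_j\Big(\sum_{h<i}G_{jh}x_h\Big)\\
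&+\sum_{j=1}^l(P-Q)_{ij}C_j\Big(\sum_{h<i}R_{jh}x_h\Big)
+\sum_{j=1}^lQ_{ij}C_j\Big(\sum_{h<i}P_{hj}x_h\Big).
\end{align*}
Here $\psi_1=0$, because summing \eqref{tri} over $h$ for $i=1$ shows that the
first rows of $H$, $P-Q$ and $Q$ vanish.

\begin{alg}\label{alg}
Choose $\bz^0\in\HH^{n-1}$ and $\gamma_k\in[0,1]$. For $k=0,1,\dots$, compute
\begin{align*}
x_i^k&=J_{d_iA_i}\big(d_i(M\bz^k)_i-d_i\psi_i(x_1^k,\dots,x_{i-1}^k)\big),
\qquad i=1,\dots,n,\\
\bz^{k+1}&=\bz^k-\gamma_kM^\top\bx^k.
\end{align*}
\end{alg}

We now let the first line accept any $\bw\in\HH^n$ in place of $M\bz^k$. Define
$S:\HH^n\to\HH^n$ by $S(\bw)=\bx$, where
\begin{equation}\label{sweep}
x_i=J_{d_iA_i}\big(d_iw_i-d_i\psi_i(x_1,\dots,x_{i-1})\big),\qquad i=1,\dots,n.
\end{equation}
The resolvents and the $\psi_i$ are Lipschitz, so by induction on $i$
\emph{the map $S$ is Lipschitz}. We have $\bx^k=S(M\bz^k)$. For a fixed
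$\gamma>0$, the fixed-point operator of \cite{ZFDL} is
\[
T(\bz)=\bz-\gamma M^\top S(M\bz).
\]

Let $\bA,\bB,\bC$ apply the operators $A_i,B_j,C_j$ componentwise. Let $V$ be the
lower triangular matrix with $V+V^\top=K$, and put
\[
\Psi(\bx)=V\bx+H\bB(G\bx)+(P-Q)\bC(R\bx)+Q\bC(P^\top\bx).
\]
By \eqref{tri}, $\Psi(\bx)_i=x_i/d_i+\psi_i(x_1,\dots,x_{i-1})$. The definition
of the resolvent therefore turns \eqref{sweep} into
\begin{equation}\label{inv}
\bx=S(\bw)\iff\bw\in\bA(\bx)+\Psi(\bx).
\end{equation}

\subsection{Relationship with some existing analyses}

Nothing in this subsection is used in Section \ref{S4}.

\begin{itemize}
\item[(i)] The map $\bz\mapsto S(M\bz)$ is the solution operator of
\cite{DTT1,DTT2}. For cocoercive forward terms, Alcantara, Dao and Takeda
\cite{ADT} work with an inverse like \eqref{inv} on a translate of the range of
$M$, together with a weak closedness theorem for maximally monotone graphs.
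Lipschitz continuity of a preconditioned inverse is also the hypothesis under
which Bredies et al.\ \cite{BCLN} obtain weak convergence of degenerate proximal
point iterations.

\item[(ii)] Lemma \ref{fix} below is known, and we prove it in the manner of
\cite[Theorem 3.6]{ACGN}. The case of Lemma \ref{key} in which one point comes
from $\Fix T$ is the quasi-nonexpansiveness estimate of \cite{DTT1,ZFDL}, in the
inner-product form used in \cite{DPTT}, and our treatment of the cocoercive term
is theirs. What we add is the estimate at arbitrary pairs of points and its use
in Minty's trick.

\item[(iii)] The auxiliary operator in the proof of \cite[Theorem 4.1]{ZFDL} is
a skew matrix plus a diagonal operator whose $i$th block, for $1<i<n$, is
$(A_i+\sum_jH_{ij}B_j+\sum_jP_{ij}C_j)^{-1}$. It need not be monotone. Take
$n=3$, $m=l=1$,
\[
H=(0,-1,2)^\top,\quad P=(0,1,0)^\top,\quad Q=(0,0,1)^\top,\quad G=R=(1,0,0),
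\]
any $M$ satisfying Assumption \ref{asm}(a), and $K$ given by equality in (c).
Then Assumption \ref{asm} holds, with $E=E'=(0,1,1)$ and $F=(0,0,1)$. For
$A_i=0$, $B_1=\Id$ and $C_1=0$, the second block is $-\Id$. The proof below
covers such coefficients without change.

\item[(iv)] We use Assumption \ref{asm}(a) only through $\ker M^\top=\RR e_n$,
whatever the number of columns of $M$, and causality only through \eqref{tri}.
Our proof therefore also gives the part of \cite[Theorem 3.8]{DTT2} that assumes
no linearity. Denote the matrices there by $\tilde M,\tilde N,\tilde D$, the
stepsize by $\tau$, the iterates by $\tilde\bz^k$, and the other parameters by
$\alpha$ and $\lambda_k$. That scheme is Algorithm \ref{alg} with
\[
K=\frac{2\tilde D-\tilde N-\tilde N^\top}{\tau},\quad
M=\sqrt{\frac{1-\alpha}{\tau}}\,\tilde M,\quad
\bz^k=\frac{\tilde\bz^k}{\sqrt{\tau(1-\alpha)}},\quad
\gamma_k=\frac{\lambda_k}{1-\alpha}.
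\]
\end{itemize}

\section{Convergence analysis}\label{S4}

Assumption \ref{asm} is in force throughout this section. We begin by locating
the solutions of \eqref{ABC} among the values of $S$.

\begin{lem}[Fixed points and zeros]\label{fix}
A point $x\in\HH$ solves \eqref{ABC} if and only if $(x,\dots,x)=S(M\bz)$ for
some $\bz$. In particular, $\Fix T\ne\emptyset$.
\end{lem}
\begin{proof}
Let $\bx=(x,\dots,x)$. By Assumption \ref{asm}(b) and $e_n^\top Ve_n=0$, the
components of $\Psi(\bx)$ add up to $\sum_jB_j(x)+\sum_jC_j(x)$. So $x$ solves
\eqref{ABC} exactly when $\bA(\bx)+\Psi(\bx)$ contains a vector whose components
add up to zero. By Fact \ref{lin}(b) and \eqref{inv}, this means that
$\bx=S(M\bz)$ for some $\bz$. Any such $\bz$ is fixed by $T$, since
$M^\top\bx=0$.
\end{proof}

The theorem rests on the following inequality.

\begin{lem}\label{key}
Let $\bw,\bw'\in\HH^n$, $\bx=S(\bw)$, $\bx'=S(\bw')$ and $\bu=\bx-\bx'$. Then
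\begin{equation}\label{main}
\langle\bw-\bw',\bu\rangle\ge\tfrac12\|M^\top\bu\|^2
-2\|(P-Q)^\top\bu\|_L\,\|(P^\top-R)\bx'\|_L.
\end{equation}
\end{lem}
\begin{proof}
Put $p=\|(P-Q)^\top\bu\|_L$, $q=\|(P^\top-R)\bu\|_L$ and
$\varepsilon=\|(P^\top-R)\bx'\|_L$. With
$\rho(\bx)=\bC(R\bx)-\bC(P^\top\bx)$, we can write
\[
\Psi(\bx)=V\bx+H\bB(G\bx)+P\bC(P^\top\bx)+(P-Q)\rho(\bx).
\]
Since $C_j$ is $L_j$-Lipschitz, $\|\rho(\bx')\|_{L^{-1}}\le\varepsilon$ and
$\|\rho(\bx)\|_{L^{-1}}\le\|(P^\top-R)\bx\|_L\le q+\varepsilon$. Let
$\bb=\bB(G\bx)-\bB(G\bx')$. The four terms of
$\langle\bu,\Psi(\bx)-\Psi(\bx')\rangle$ satisfy
\begin{gather*}
\langle\bu,V\bu\rangle=\tfrac12\langle\bu,K\bu\rangle
\ge\tfrac12\|M^\top\bu\|^2+\tfrac14\|(H^\top-G)\bu\|_{\Sigma^{-1}}^2
+\tfrac12(p^2+q^2),\\
\langle H^\top\bu,\bb\rangle
\ge\langle(H^\top-G)\bu,\bb\rangle+\|\bb\|_\Sigma^2
\ge-\tfrac14\|(H^\top-G)\bu\|_{\Sigma^{-1}}^2,\\
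\langle P^\top\bu,\bC(P^\top\bx)-\bC(P^\top\bx')\rangle\ge0,\\
\langle(P-Q)^\top\bu,\rho(\bx)-\rho(\bx')\rangle\ge-p(q+2\varepsilon).
\end{gather*}
These lines use, in order, Assumption \ref{asm}(c), cocoercivity with Young's
inequality, monotonicity of the $C_j$, and the Cauchy--Schwarz inequality. As
$\frac12(p^2+q^2)\ge pq$, their sum gives
$\langle\bu,\Psi(\bx)-\Psi(\bx')\rangle\ge\frac12\|M^\top\bu\|^2-2p\varepsilon$.
Finally,
$\langle\bu,\bw-\bw'\rangle\ge\langle\bu,\Psi(\bx)-\Psi(\bx')\rangle$ by
\eqref{inv} and the monotonicity of the $A_i$.
\end{proof}

We can now prove \cite[Theorem 4.1]{ZFDL}.

\begin{theorem}
Let \eqref{ABC} have a solution, let Assumption \ref{asm} hold, and let
$\gamma_k\in[0,1]$ satisfy $\liminf_{k\to\infty}\gamma_k(1-\gamma_k)>0$. Then the
sequences of Algorithm \ref{alg} have the following properties as $k\to\infty$.
\begin{itemize}
\item[{\rm(i)}] $(\Id-T)(\bz^k)\to0$ and
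$\big\|\frac1{k+1}\sum_{s=0}^k(\Id-T)(\bz^s)\big\|=O(1/\sqrt k)$. Moreover,
$\sum_it_ix_i^k\to0$ for every $t\in\RR^n$ with $\sum_it_i=0$.
\item[{\rm(ii)}] $\bz^k\rightharpoonup\bar\bz$ for some $\bar\bz\in\Fix T$.
\item[{\rm(iii)}] $\bx^k\rightharpoonup(\bar x,\dots,\bar x)$, where
$\bar x=J_{d_1A_1}\big(d_1(M\bar\bz)_1\big)$, and $\bar x$ solves \eqref{ABC}.
\end{itemize}
\end{theorem}
\begin{proof}
Since $(P^\top-R)e_n=0$, Fact \ref{lin}(c) gives a matrix $X$ with
\begin{equation}\label{fac}
P^\top-R=XM^\top.
\end{equation}

(i) By Lemma \ref{fix}, $\Fix T\neq\emptyset$. Take any $\bz^*\in\Fix T$, so that
$M^\top S(M\bz^*)=0$, and apply \eqref{main} with $\bw=M\bz^k$ and $\bw'=M\bz^*$.
The last term vanishes by \eqref{fac}, leaving
$\langle\bz^k-\bz^*,M^\top\bx^k\rangle\ge\frac12\|M^\top\bx^k\|^2$. Hence
\begin{equation}\label{fejer}
\|\bz^{k+1}-\bz^*\|^2=\|\bz^k-\bz^*-\gamma_kM^\top\bx^k\|^2
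\le\|\bz^k-\bz^*\|^2-\gamma_k(1-\gamma_k)\|M^\top\bx^k\|^2.
\end{equation}
Summing over $k$ and using the condition on $\gamma_k$, we get
$c:=\sum_k\|M^\top\bx^k\|^2<\infty$. Thus
$(\Id-T)(\bz^k)=\gamma M^\top\bx^k\to0$, and by the Cauchy--Schwarz inequality
the average in (i) has norm at most $\gamma\sqrt{c/(k+1)}$. The last claim
follows from Fact \ref{lin}(c) with $W=t^\top$.

(ii) and (iii) By \eqref{fejer}, $\{\bz^k\}$ is bounded. So is
$\bx^k=S(M\bz^k)$, because $S$ is Lipschitz. Suppose that
$(\bz^k,\bx^k)\rightharpoonup(\bar\bz,\bar\bx)$ along a subsequence. Since
$M^\top\bx^k\to0$, we have $M^\top\bar\bx=0$ and
\begin{equation}\label{pair}
\langle M\bz^k,\bx^k\rangle=\langle\bz^k,M^\top\bx^k\rangle\to0
=\langle M\bar\bz,\bar\bx\rangle.
\end{equation}
Fix any $\bw\in\HH^n$ and apply \eqref{main} with $\bw'=M\bz^k$. By \eqref{fac},
\[
\langle\bw-M\bz^k,S(\bw)-\bx^k\rangle
\ge-2\|(P-Q)^\top(S(\bw)-\bx^k)\|_L\,\|XM^\top\bx^k\|_L,
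\]
and the right-hand side tends to $0$. On the left, the only product of two
factors that depend on $k$ is the one in \eqref{pair}. Passing to the limit along
the subsequence therefore gives
\[
\langle\bw-M\bar\bz,S(\bw)-\bar\bx\rangle\ge0\qquad\text{for all }\bw\in\HH^n.
\]
Now comes Minty's trick. Take $\bw=M\bar\bz+\theta\bh$ with
$\bh=\bar\bx-S(M\bar\bz)$ and $\theta>0$, divide by $\theta$, and let
$\theta\downarrow0$. The continuity of $S$ yields $-\|\bh\|^2\ge0$, that is,
\begin{equation}\label{limit}
\bar\bx=S(M\bar\bz).
\end{equation}
As $M^\top\bar\bx=0$, this shows that $\bar\bz\in\Fix T$.

Because $\{\bx^k\}$ is bounded, every weak sequential cluster point of
$\{\bz^k\}$ occurs in such a pair $(\bar\bz,\bar\bx)$, and so lies in $\Fix T$.
Then \eqref{fejer} and Fact \ref{opial} give (ii). By \eqref{limit},
$S(M\bar\bz)$ is now the only weak sequential cluster point of the bounded
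sequence $\{\bx^k\}$, hence its weak limit. It has the form
$(\bar x,\dots,\bar x)$ by Fact \ref{lin}(a), and $\bar x$ solves \eqref{ABC} by
Lemma \ref{fix}. The formula for $\bar x$ is the case $i=1$ of \eqref{sweep}.
\end{proof}

\end{document}
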